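# Sharp Lifetime Exceedance Bounds from Time-Dependent Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract:** Independent observations of a stochastic process at different time points carry information about its time-dependent quantiles, but they do not identify the probability that a path ever reaches a given barrier. We determine the largest possible value of this probability when the paths are Lipschitz continuous with a known constant. For all marginal distributions compatible with that constant, it is the value of a shortest-path problem. One process attains it for all vertical shifts of a given barrier with the same Lipschitz constant and for all time horizons. From $n$ independent observations at equidistant time points, we construct an upper confidence bound that is valid in finite samples and converges to the sharp value without further assumptions. If the first derivatives of the time-dependent distribution function are Hölder continuous with exponent $\beta\in(0,1]$, the error is of order $n^{-\beta/(2\beta+3)}$ uniformly over these barriers. This rate is minimax optimal. For a single constant barrier, it is optimal up to a logarithmic factor.

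*Key words and phrases:* Fréchet bounds, maximal dependence, minimax rate of convergence, partial identification, time-variant reliability.

## 1. Introduction

Let $(Y_t)_{t\in[0,1]}$ be a real-valued process, and write
$$G(t,y)=\mathbf P(Y_t\le y),\qquad q_\alpha(t)=\inf\{y:G(t,y)\ge\alpha\}.$$
Suppose that we observe independent random variables
$$\mathcal D_n=\{Y^{(1)},\dots,Y^{(n)}\},\qquad \mathbf P(Y^{(l)}\le y)=G(l/n,y).\tag{1.1}$$
Heimrich, Kohler and Kristl (2020) showed how to estimate the curve $q_\alpha$ from such data in the supremum norm. In their example, $Y_t$ is the impact force in a suspension strut with an aging spring, and the engineer needs statements about the whole service life.

A strut fails if the force is too large once. For a load capacity $b(t)$, the relevant quantity is therefore the lifetime exceedance probability
$$\mathbf P\big(Y_t\ge b(t)\text{ for some }t\in[0,1]\big).\tag{1.2}$$
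The distribution of $\mathcal D_n$ depends only on $G$. We ask what $G$, or equivalently the family of all quantile curves, says about (1.2).

Some restriction on the paths is needed. Let $U$ be uniform on $(0,1)$, and let the marginal distributions be continuous. The process $q_U(t)$ reaches $q_{0.95}$ with probability $0.05$. If we replace $U$ by $U+t$ modulo one, the marginals stay the same and the probability becomes one. We therefore assume that the force acting on an individual strut changes with speed at most $L$, and we assume nothing else about the dependence over time.

### 1.1. Main results

Our first result gives the exact maximum $\pi(b)$ of (1.2) over all processes with marginals $G$ and $L$-Lipschitz paths. It is the infimum of an explicit cost over zigzag curves below $b$. No regularity of $G$ is needed. For each $L$-Lipschitz barrier, a single process is the worst case for all vertical shifts and all time horizons. It is a limit of random walks in which, among the paths at the same position, those that have stayed farthest below the barrier move up first.

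For continuously differentiable $G$ with density $g=\partial_yG$, we obtain
$$\pi(q_\alpha)\le 1-\alpha+\frac1{2L}\int_0^1 g(t,q_\alpha(t))\,\big(L^2-q_\alpha'(t)^2\big)\,dt.\tag{1.3}$$
Equality holds if $G$ is twice continuously differentiable and $L^2\partial_y^2G\le\partial_t^2G$ in a specified region below the curve. For time-invariant marginals with a continuous density and a constant barrier, we give $\pi$ in closed form.

Our second result is an upper confidence bound for $\pi(b)$ computed from $\mathcal D_n$. It is valid for every $n$, simultaneously for all $L$-Lipschitz barriers, and it is consistent for every $G$ compatible with $L$. If the first derivatives of $G$ are Hölder continuous with an unknown exponent $\beta\in(0,1]$, its maximal error over these barriers has order $n^{-\beta/(2\beta+3)}$.

Our third result shows that no estimate achieves a better rate on this class. For one constant barrier, the possible improvement is at most a factor $\log n$.

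### 1.2. Discussion of related results

For finitely many random variables with given marginals and unrestricted dependence, Lai and Robbins (1976) showed that one coupling attains the union bound, truncated at one, at all thresholds. In continuous time this bound is typically trivial. Sharp bounds for the maximum of a martingale with given marginals were obtained by Hobson (1998) and Henry-Labordère et al. (2016), among others. To our knowledge, the problem for paths of bounded speed has not been solved before.

The bounds of Hunter (1976) and Worsley (1982) and the upcrossing formula of Rice (1945) require joint distributions at two time points, or of the process and its derivative. The same holds for the outcrossing methods of time-variant reliability; see Andrieu-Renaud, Sudret and Lemaire (2004). The data (1.1) contain no such information. Our upper bound is of Hunter's type, but it is taken along lines of slope $\pm L$, where the required joint probabilities are determined by $G$. The main point is that optimizing this bound loses nothing.

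The discrete step of our proof is an instance of the duality between maximal flows and shortest paths in planar networks (Ford and Fulkerson (1956); Hassin (1981)). Flows that are optimal for all horizons go back to Gale (1959). We give a direct argument.

On the statistical side, Donoho (1988) showed that semicontinuous functionals admit one-sided inference. Minimizing precision-corrected estimates of a family of bounds is the approach of Chernozhukov, Lee and Rosen (2013). Our lower bounds use Assouad's method (see Tsybakov (2009)) and the moment-matching method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

### 1.3. Outline

Section 2 determines the sharp bound, and Section 3 treats its estimation. Section 4 returns to the aging spring. All proofs are in the Supplementary Material below.

## 2. The Largest Lifetime Exceedance Probability

Fix $L>0$, and let $\mathcal B$ be the set of $L$-Lipschitz functions on $[0,1]$. Let $\mathcal P(G)$ be the class of processes with paths in $\mathcal B$ and marginal distribution functions $G(t,\cdot)$. Our basic assumption is the following.

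**(A1)** $\mathcal P(G)$ is not empty.

This is equivalent to
$$G(s,y)\le G(t,y+L|t-s|)\quad\text{for all }s,t,y.\tag{2.1}$$
Indeed, (2.1) is clearly necessary. It also implies that all quantile curves lie in $\mathcal B$, so that $q_U\in\mathcal P(G)$. For continuously differentiable $G$, condition (2.1) says that $|\partial_tG|\le Lg$.

A *zigzag* on $[0,T]$ is a continuous function $\gamma$ with finitely many linear pieces, each of slope $L$ or $-L$. Its cost is
$$\Lambda(\gamma)=1-G(0,\gamma(0))+\sum_{[s,t]}\big\{G(s,\gamma(s))-G(t,\gamma(t))\big\},\tag{2.2}$$
where the sum runs over the falling pieces. By (2.1), each summand is nonnegative. For $T\in(0,1]$, set
$$\pi_T(b)=\inf\{\Lambda(\gamma):\gamma\text{ is a zigzag on }[0,T],\ \gamma<b\text{ on }[0,T]\},\qquad \pi=\pi_1.$$

**Theorem 1.** *Assume (A1), and let $b\in\mathcal B$.*

*(a) For every $Y\in\mathcal P(G)$ and $T\in(0,1]$,*
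$$\sup_{t\le T}\mathbf P(Y_t\ge b(t))\le\mathbf P\Big(\max_{t\le T}\,(Y_t-b(t))\ge0\Big)\le\pi_T(b).$$
*The first inequality is an equality for $Y=q_U$.*

*(b) There exists $Y^*\in\mathcal P(G)$ such that*
$$\mathbf P\Big(\max_{t\le T}\,(Y^*_t-b(t))\ge c\Big)=\pi_T(b+c)\quad\text{for all }c\in\mathbb R\text{ and }T\in(0,1].$$

**Remark 1.** With $b=0$, the process $Y^*$ has the stochastically largest running maximum in $\mathcal P(G)$ at every time. It also has the stochastically earliest entrance time into every half-line $[c,\infty)$.

**Remark 2.** For the computation of (1.2), the restriction to $\mathcal B$ is harmless. A path in $\mathcal B$ reaches a continuous barrier $b$ if and only if it reaches $t\mapsto\min_s\{b(s)+L|t-s|\}$, which lies in $\mathcal B$.

For continuously differentiable $G$, the cost (2.2) extends to all $\gamma\in\mathcal B$ by
$$J(\gamma)=1-G(0,\gamma(0))+\int_0^1\frac{L-\gamma'(t)}{2L}\,(Lg-\partial_tG)(t,\gamma(t))\,dt.\tag{2.3}$$

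**Corollary 1.** *Assume (A1), let $G$ be continuously differentiable, and let $b\in\mathcal B$.*

*(a) We have $\pi(b)=\min\{J(\gamma):\gamma\in\mathcal B,\ \min b-L\le\gamma\le b\}$. In particular, (1.3) holds.*

*(b) If $G$ is twice continuously differentiable and $L^2\partial_y^2G\le\partial_t^2G$ on $\{(t,y):\min b-L\le y\le b(t)\}$, then $\pi(b)=J(b)$.*

*(c) If $G$ does not depend on $t$, then for a constant barrier $z$,*
$$\pi(z)=\min_{z-L/2\le y\le z}\Big\{1-G(y)+g(y)\Big(y-z+\frac L2\Big)\Big\}.\tag{2.4}$$

## 3. Estimation of the Bound

All processes in $\mathcal P(G)$ lead to the same distribution of the data. By Theorem 1, an upper confidence bound for (1.2) that is valid for all processes with paths in $\mathcal B$ is thus also an upper confidence bound for $\pi(b)$. This makes $\pi(b)$ the natural target. We use the following assumptions.

**(A2)** The data are given by (1.1).

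**(A3)** $G$ is continuously differentiable on $[0,1]\times\mathbb R$, and $\partial_tG$ and $\partial_yG$ are Hölder continuous in $(t,y)$ with exponent $\beta\in(0,1]$ and constant $C>0$.

Let $\mathcal G(\beta,C)$ be the class of all $G$ that satisfy (A1) and (A3).

For an integer $1\le N\le\sqrt n$, put $k=\lfloor n/N\rfloor$ and $h=k/n$. Define the local averages
$$\hat F_i(y)=\frac1k\sum_{r=1}^k\mathbf 1\{Y^{(ik+r)}\le y\},\qquad i=0,\dots,N-1.$$
Let $\Gamma_N(b)$ be the set of sequences $y_0,\dots,y_{N-1}\in Lh\mathbb Z$ with $|y_{i+1}-y_i|=Lh$ and $y_i<b(ih)-4Lh$. We solve the shortest-path problem
$$\hat\lambda_N(b)=\min_{(y_i)\in\Gamma_N(b)}\Big[1-\hat F_0(y_0)+\sum_{i:\,y_{i+1}<y_i}\big\{\hat F_i(y_i)-\hat F_{i+1}(y_{i+1})\big\}\Big].\tag{3.1}$$
For $\delta\in(0,1)$, our estimate is
$$\hat\pi(b)=\min_{1\le N\le\sqrt n}\{\hat\lambda_N(b)+e_N\},\qquad e_N=\frac{5N+\sqrt{N\log(1/\delta)}}{\sqrt{\lfloor n/N\rfloor}}.\tag{3.2}$$
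Its only parameters are $L$ and $\delta$.

**Theorem 2.** *Assume (A1) and (A2).*

*(a) For every $n$, $\ \mathbf P\big(\hat\pi(b)\ge\pi(b)\text{ for all }b\in\mathcal B\big)\ge1-\delta$.*

*(b) For every $b\in\mathcal B$, $\ \mathbf E|\hat\pi(b)-\pi(b)|\to0$ as $n\to\infty$.*

*(c) If (A3) also holds, then for a constant $c_1$ depending only on $\beta,C,L$ and $\delta$,*
$$\mathbf E\sup_{b\in\mathcal B}|\hat\pi(b)-\pi(b)|\le c_1\,n^{-\beta/(2\beta+3)}.$$

**Theorem 3.** *Assume (A2), and let $\beta\in(0,1]$ and $C>0$. There exists $c_2>0$ such that the following bounds hold for all large $n$, where the infima are taken over all estimates based on $\mathcal D_n$.*

*(a)* $\displaystyle\ \inf_{\tilde\pi}\sup_{G\in\mathcal G(\beta,C)}\mathbf E\sup_{b\in\mathcal B}|\tilde\pi(b)-\pi(b)|\ge c_2\,n^{-\beta/(2\beta+3)}.$

*(b) For every constant barrier $z$,* $\displaystyle\ \inf_{\tilde\pi}\sup_{G\in\mathcal G(\beta,C)}\mathbf E|\tilde\pi-\pi(z)|\ge c_2\,\frac{n^{-\beta/(2\beta+3)}}{\log n}.$

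**Remark 3.** Since Theorem 2(a) is simultaneous, the barrier may depend on the data. For example, it may be the largest $L$-Lipschitz minorant of an estimated quantile curve. Also, $\inf\{z:\hat\pi(z)\le1-\alpha\}$ is an upper confidence bound of level $1-\delta$ for the $\alpha$-quantile of $\max_tY_t$.

**Remark 4.** The functional $\pi(z)$ is not continuous in $G$ with respect to the supremum norm; see the end of Section S4. Uniform accuracy of an estimate of $G$ therefore does not by itself justify plugging it into $\pi$.

**Remark 5.** We do not determine the exact logarithmic factor for a single barrier. The constants in (3.2) are not optimized, and the bound is informative only for large samples.

## 4. Application to the Aging Spring

Heimrich, Kohler and Kristl (2020) model the force by $Y_t=m(t,X_t)$. The stiffness $X_t$ is normal with mean $\mu_t=35{,}000\,e^{-t/2}$ and standard deviation $\sigma=1{,}166.67$. We add two assumptions: $m(t,\cdot)$ is continuous and strictly increasing, and $Z_t=(X_t-\mu_t)/\sigma$ has $L$-Lipschitz paths.

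The force then reaches its $\alpha$-quantile curve exactly when $Z$ reaches $z_\alpha=\Phi^{-1}(\alpha)$, where $\Phi$ is the standard normal distribution function with density $\varphi$. The expression minimized in (2.4) has derivative $\varphi'(y)(y-z+L/2)$, so its minimum is attained at an endpoint. The largest possible lifetime exceedance probability is therefore
$$\min\Big\{1-\alpha+\frac L2\varphi(z_\alpha),\ 1-\Phi\Big(z_\alpha-\frac L2\Big)\Big\}.$$

**Table 1.** Largest possible probability of ever reaching the $0.95$-quantile curve.

| $L$ | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| Probability | 0.076 | 0.102 | 0.153 | 0.308 | 0.566 |

If a spring may drift from the nominal aging curve at a speed of one standard deviation per service life, the risk can be twice its pointwise value. In that case, the curve with $z_\alpha=2$, that is, $\alpha\approx0.977$, guarantees a lifetime risk below $0.05$.

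## Supplementary Material

We divide the process and the barriers by $L$ and assume $L=1$. This changes only the constants in (A3).

For a mesh $h>0$ and an integer $i$, let $\rho_i(y)$ be the unique integer $j$ such that $i+j$ is odd and $(j-1)h<y\le(j+1)h$. Then
$$y-h\le h\rho_i(y)<y+h,\qquad |\rho_{i+1}(y')-\rho_i(y)|=1\ \text{ if }|y'-y|\le h.\tag{S.1}$$
We also use repeatedly that the difference between a zigzag and a function in $\mathcal B$ is monotone on each piece.

### S1. Proof of Theorem 1

**Lemma 1.** *Let $Y\in\mathcal P(G)$, $0\le s_0<\dots<s_m\le1$ and $|y_{i+1}-y_i|=s_{i+1}-s_i$. Then*
$$\mathbf P(Y_{s_i}>y_i\text{ for some }i)\le1-G(s_0,y_0)+\sum_{i:\,y_{i+1}<y_i}\{G(s_i,y_i)-G(s_{i+1},y_{i+1})\}.\tag{S.2}$$

*Proof.* Let $E_i=\{Y_{s_i}>y_i\}$. For a rising step, $E_{i+1}\subset E_i$. For a falling step, $E_i\subset E_{i+1}$. Hence the right-hand side equals $\mathbf P(E_0)+\sum_i\mathbf P(E_{i+1}\setminus E_i)$. ∎

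*Proof of (a).* A path that reaches $b$ exceeds a zigzag $\gamma<b$ somewhere, and hence at an endpoint of one of its pieces. Lemma 1 gives the upper bound. The lower bound is trivial. It is attained by $q_U$, because the sets $\{u\in(0,1):q_u(t)\ge b(t)\}$ are nested intervals.

*Proof of (b).* Let $N\in\mathbb N$, $h=1/N$ and $G_{i,j}=G(ih,jh)$.

*Step 1: The marginals determine the transition masses.* Take any $Y\in\mathcal P(G)$ and set $V_i=\rho_i(Y_{ih})$. By (S.1), $V$ has steps $\pm1$. For $i+j$ even, $\mathbf P(V_i<j)=G_{i,j}$. Hence, for $i+j$ odd,
$$\kappa_{i,j}:=\mathbf P(V_i=j,\,V_{i+1}=j+1)=\mathbf P(V_i<j+1)-\mathbf P(V_{i+1}<j)=G_{i,j+1}-G_{i+1,j}.$$

*Step 2: The priority rule.* We construct a walk $W$ such that each $W_i$ has the law of $V_i$. Let $W_0=V_0$. Given $W_0,\dots,W_i$, put
$$R_i=\max_{l\le i}\{hW_l-b(lh)\}.$$
Within $\{W_i=j\}$, select an event of probability $\kappa_{i,j}$ on which $R_i$ is smallest, breaking ties by independent randomization. Set $W_{i+1}=j+1$ on this event and $W_{i+1}=j-1$ on the remainder. Then $W_{i+1}$ has the law of $V_{i+1}$. For all $c$ simultaneously,
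$$\mathbf P(R_i<c,\,W_i=j,\,W_{i+1}=j+1)=\min\{\kappa_{i,j},\ \mathbf P(R_i<c,\,W_i=j)\}.\tag{S.3}$$

*Step 3: A shortest-path recursion.* Fix $c$ and set $B_i=\rho_{i+1}(b(ih)+c)$. Then $i+B_i$ is even and $|B_{i+1}-B_i|=1$. Moreover, $hW_i-b(ih)<c$ holds if and only if $W_i<B_i$. For $i+j$ even, define
$$D_{i,j}=1-\mathbf P(R_i<c,\,W_i<j).$$
Thus $D_{i,j}=\mathbf P(R_i\ge c)$ for $j\ge B_i$, and $D_{0,j}=1-G_{0,j}$ for $j\le B_0$.

Let $i+j$ be odd and $j\le B_{i+1}$. Then
$$\{R_{i+1}<c,\,W_{i+1}<j\}=\{R_i<c,\,W_i<j+1\}\setminus\{R_i<c,\,W_i=j,\,W_{i+1}=j+1\}.$$
Since $\mathbf P(R_i<c,\,W_i=j)=D_{i,j-1}-D_{i,j+1}$, equation (S.3) gives
$$D_{i+1,j}=\min\{D_{i,j+1}+G_{i,j+1}-G_{i+1,j},\ \ D_{i,j-1}\}.\tag{S.4}$$
We always have $j-1\le B_i$. If $j+1>B_i$, then $j-1=B_i$, so $D_{i,j+1}=D_{i,j-1}$ and the second term attains the minimum. A minimizing predecessor can thus always be chosen with index at most $B_i$.

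Tracing (S.4) backward from $(i,B_i)$ yields integers $j_l\le B_l$, $l=0,\dots,i$, with steps $\pm1$. The zigzag $\gamma$ through the points $(lh,j_lh)$ satisfies $\Lambda(\gamma)=\mathbf P(R_i\ge c)$. By (S.1), $\gamma<b+c+h$ at these points, and hence on all of $[0,ih]$. Restricting a zigzag to a shorter initial interval does not increase its cost. Replacing $c$ by $c-h$, we obtain
$$\mathbf P(R_i\ge c-h)\ge\pi_T(b+c)\quad\text{whenever }ih\ge T.\tag{S.5}$$

*Step 4: The limit.* Let $Y^N$ interpolate the points $(ih,hW_i)$ linearly. Its paths lie in $\mathcal B$. For $i=\lfloor t/h\rfloor$, we have $|Y^N_t-hW_i|\le h$ and $|hV_i-Y_t|\le2h$. Hence $Y^N_t\to Y_t$ in law. By the theorems of Arzelà–Ascoli and Prokhorov, a subsequence converges in law in $C[0,1]$ to some $Y^*\in\mathcal P(G)$. The subsequence does not depend on $c$ or $T$.

Write $S(y)=\max_{t\le T}(y(t)-b(t))$. For $i=\lceil T/h\rceil$, we have $S(Y^N)\ge R_i-2h$. For $\varepsilon>0$, the portmanteau theorem and (S.5) give, along the subsequence,
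$$\mathbf P(S(Y^*)\ge c-\varepsilon)\ge\limsup\mathbf P(S(Y^N)\ge c-\varepsilon)\ge\pi_T(b+c).$$
Now let $\varepsilon\downarrow0$. The reverse inequality is part (a). ∎

### S2. Proof of Corollary 1

Integrating $\frac d{dt}G(t,\gamma(t))=\partial_tG+g\gamma'$ turns (2.3) into
$$J(\gamma)=1-\frac{G(0,\gamma(0))+G(1,\gamma(1))}2+\frac12\int_0^1(g+\gamma'\,\partial_tG)\,dt,\tag{S.6}$$
where $g$ and $\partial_tG$ are evaluated at $(t,\gamma(t))$.

(a) On zigzags, $J=\Lambda$. The functional $J$ is continuous on $\mathcal B$, because uniform convergence in $\mathcal B$ implies weak-$*$ convergence of the derivatives. Every $\gamma\in\mathcal B$ is a uniform limit of zigzags strictly below it, namely those through $(ih,\,h\rho_i(\gamma(ih))-h)$. Hence $\pi(b)=\inf\{J(\gamma):\gamma\in\mathcal B,\ \gamma\le b\}$.

The integrand in (2.3) is nonnegative, and it exceeds $-\frac d{dt}G(t,\gamma(t))$ by $(1+\gamma')(g+\partial_tG)/2\ge0$. Thus $J(\gamma)\ge1-G(\frac12,\gamma(\frac12))$. Equality holds for $v(t)=\min b-\frac12+|t-\frac12|$. If $\gamma$ is somewhere below $\min b-1$, then $\gamma(\frac12)<v(\frac12)$, and so $J(\gamma)\ge J(v)$. The infimum can therefore be restricted to the stated compact set.

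For (1.3), take $\gamma=q_\alpha$. Since $G(t,q_\alpha(t))=\alpha$, we have $\partial_tG=-gq_\alpha'$ almost everywhere along this curve.

(b) Let $\gamma$ be a minimizer in (a), and put $w=b-\gamma\ge0$. For $u\in[0,1]$, differentiation of (S.6) and integration by parts give
$$2\frac d{du}J(\gamma+uw)=-(g+\partial_tG)w\big|_{t=0}-(g-\partial_tG)w\big|_{t=1}+\int_0^1(\partial_y^2G-\partial_t^2G)\,w\,dt\le0,$$
with the derivatives of $G$ evaluated along $\gamma+uw$. Hence $J(b)\le J(\gamma)$.

(c) The expression in (2.4) is $J$ of the curve that falls from $z$ to $y$ at full speed, stays there, and returns to $z$ at full speed.

Conversely, let $\gamma\le z$, and let $y$ minimize $g$ on the range of $\gamma$. Then
$$\int_0^1g(\gamma)\,dt\ge g(y)+\int_0^1\{g(\gamma)-g(y)\}|\gamma'|\,dt\ge g(y)+\sum_{i=0,1}\int_y^{\gamma(i)}\{g(u)-g(y)\}\,du.$$
By (S.6),
$$J(\gamma)\ge1-G(y)+g(y)\Big(y+\frac12-\frac{\gamma(0)+\gamma(1)}2\Big).$$
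The last factor is at least $y-z+\frac12$. It is also nonnegative, since $\gamma\in\mathcal B$ takes the value $y$. Hence $J(\gamma)$ is at least the expression in (2.4) evaluated at $\max\{y,z-\frac12\}$. ∎

### S3. Proof of Theorem 2

Let $\lambda_N(b)$ be defined by (3.1) with $F_i=\mathbf E\hat F_i$ in place of $\hat F_i$ and an infimum in place of the minimum. The bracket in (3.1) then becomes the average, over $r=1,\dots,k$, of the right-hand side of (S.2) with
$$s_i=ih+r/n.$$

*Step 1: The bias has a known sign.* Since $n-Nk<N\le k$, every $t\in[0,1]$ lies in $[ih,(i+2)h]$ for some $i\le N-1$. Let $(y_i)\in\Gamma_N(b)$. If $Y^*_t\ge b(t)$, then for this $i$ and every $r$,
$$Y^*_{s_i}\ge b(ih)-4h>y_i.$$
Lemma 1 and Theorem 1(b) therefore give $\lambda_N(b)\ge\pi(b)$.

*Step 2: The stochastic error.* In (3.1), each $\hat F_i(y_i)$ has total coefficient $-1$, $0$ or $1$. Hence, for all $b$,
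$$|\hat\lambda_N(b)-\lambda_N(b)|\le\Delta_N:=\sum_{i=0}^{N-1}\|\hat F_i-F_i\|_\infty.$$
Let $\epsilon_r$ be independent random signs. Symmetrization, ordering of the observations and Doob's inequality give
$$\mathbf E\|\hat F_i-F_i\|_\infty\le\frac2k\,\mathbf E\max_{m\le k}\Big|\sum_{r\le m}\epsilon_r\Big|\le\frac4{\sqrt k}.$$
Each of the $Nk$ observations used changes $\Delta_N$ by at most $1/k$. McDiarmid's inequality yields $\mathbf P(\Delta_N>\mathbf E\Delta_N+x)\le e^{-2x^2k/N}$, and thus
$$\mathbf P(\Delta_N>e_N+u)\le\delta\,e^{-2N}e^{-2u^2k/N}\qquad(u\ge0).$$
Put $\Xi=\max_N(\Delta_N-e_N)_+$. Summing over $N$, integrating over $u$ and using $k\ge n/(2N)$, we get $\mathbf P(\Xi>0)\le\delta$ and $\mathbf E\,\Xi\le n^{-1/2}$. For all $b$ and $N$,
$$\pi(b)-\Xi\le\hat\pi(b)\le\lambda_N(b)+2e_N+\Xi.\tag{S.7}$$
This proves (a).

*Step 3: Consistency.* Fix $\varepsilon>0$ and a zigzag $\gamma<b$ with $m$ maximal pieces and $\Lambda(\gamma)<\pi(b)+\varepsilon$. The cost is right-continuous under vertical shifts. After raising $\gamma$ slightly, we may therefore assume that $G(t,\cdot)$ is continuous at $\gamma(t)$ for every endpoint $t$ of a piece. By (2.1), $G$ is jointly continuous at these finitely many points.

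Set $y_0=h\lfloor\gamma(0)/h\rfloor$ and $y_{i+1}=y_i+h\gamma'(ih+)$. Then $|y_i-\gamma(ih)|\le(2m+1)h$, so $(y_i)\in\Gamma_N(b)$ for small $h$. After telescoping, the right-hand side of (S.2) has the same terms as $\Lambda(\gamma)$, with arguments changed by $O(h)$ uniformly in $r$. Since $h\le1/N$, there is a fixed $N$ such that $\lambda_N(b)\le\pi(b)+2\varepsilon$ for all $n\ge N^2$. For this $N$, $e_N\to0$. Now (b) follows from (S.7).

*Step 4: The rate.* Assume (A3). Then $g(t,y)\le\int_y^{y+1}g(t,u)\,du+C\le1+C$, so $A=g-\partial_tG\in[0,2g]$ is bounded and Hölder continuous. We claim that
$$|J(\gamma)-J(\tilde\gamma)|\le c_3\,\varepsilon^\beta\quad\text{for }\gamma,\tilde\gamma\in\mathcal B\text{ with }\|\gamma-\tilde\gamma\|_\infty\le\varepsilon,\tag{S.8}$$
where $c_3$ depends only on $C$ and $\beta$.

Since $J$ is bounded, we may assume $\varepsilon\le1$. Changing the arguments of $G$ and $A$ in (2.3) costs $O(\varepsilon^\beta)$. It remains to bound $\int A(t,\gamma(t))(\gamma'-\tilde\gamma')\,dt$. Interpolate $t\mapsto A(t,\gamma(t))$ linearly on a grid of mesh $1/\lceil1/\varepsilon\rceil$. The interpolation error is $O(\varepsilon^\beta)$, and the interpolant has derivative $O(\varepsilon^{\beta-1})$. Integration by parts now proves (S.8).

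Let $\gamma$ be a minimizer in Corollary 1(a), and put $y_i=h\rho_i(\gamma(ih))-5h$. By (S.1), $(y_i)\in\Gamma_N(b)$. For each $r$, let $\gamma_r$ be the zigzag through the points $(s_i,y_i)$, extended to $[0,1]$ by rising pieces. Then $\|\gamma_r-\gamma\|_\infty\le11h$. By (2.1), $G(s_0,y_0)\ge G(0,\gamma_r(0))$, so the right-hand side of (S.2) is at most $\Lambda(\gamma_r)=J(\gamma_r)$. Hence
$$\lambda_N(b)\le\pi(b)+c_3(11/N)^\beta\quad\text{for all }b\in\mathcal B.$$
Since $e_N=O(N^{3/2}n^{-1/2})$, the choice $N=\lfloor n^{1/(2\beta+3)}\rfloor$ in (S.7) proves (c). ∎

### S4. Proof of Theorem 3

*Step 1: A family of marginals.* Let $\tau=1$ for part (a) and $\tau=0$ for part (b). For small $a>0$, there is a probability density $g_0$ with Hölder exponent $\beta$ and constant at most $C/2$ such that
$$g_0(y)=a(1+\tau|y|^\beta)\qquad(|y|\le3).$$
To obtain it, cut this function off smoothly and place the remaining mass in a wide triangle elsewhere. Let $G_0$ be its distribution function.

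Fix a smooth $\psi$ supported in $[-3,3]$ with $\psi=1$ on $[-2,0]$. Fix a smooth $\chi$ supported in $[0,1]$ that increases to $\chi(\frac12)=1$ and then decreases. Put $M=\lceil n^{1/(2\beta+3)}\rceil$ and $h=1/M$. For $\xi\in[-1,1]^{M-2}$, define
$$\theta_\xi(t)=\eta h^{1+\beta}\sum_{j=1}^{M-2}\xi_j\,\chi(t/h-j),\qquad G_\xi(t,y)=G_0(y)+\theta_\xi(t)\psi(y).$$
The supremum norms of $\theta_\xi$ and $\theta_\xi'$ and the Hölder constant of $\theta_\xi'$ are $O(\eta)$, uniformly in $n$ and $\xi$. For a small constant $\eta>0$, we thus have $|\partial_tG_\xi|\le\partial_yG_\xi$ and $G_\xi\in\mathcal G(\beta,C)$.

We index $J$ and $\pi$ by $\xi$. For $\gamma\in\mathcal B$ with values in $[-2,0]$, formula (S.6) reads
$$J_\xi(\gamma)=1-\frac{G_0(\gamma(0))+G_0(\gamma(1))}2+\frac12\int_0^1g_0(\gamma)\,dt+\frac12\int_0^1\theta_\xi'\gamma'\,dt.\tag{S.9}$$
All barriers below take values in $[-1,0]$. By Corollary 1(a), only such curves $\gamma$ need to be considered.

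*Step 2: Likelihood ratios.* The parameter $\xi_j$ affects only the observations with $l/n\in(jh,(j+1)h)$. For $\xi_j=x$, their likelihood ratio with respect to $G_0$ is
$$\prod_l(1+xu_l)=\sum_{m\ge0}x^mH_m,\qquad u_l=\eta h^{1+\beta}\chi\Big(\frac l{nh}-j\Big)\frac{\psi'(Y^{(l)})}{g_0(Y^{(l)})},$$
where $H_m$ is the $m$th elementary symmetric polynomial in the $u_l$. Under $G_0$, the $u_l$ are independent and centered. Since $nh^{2\beta+3}\le1$, we have $\sum_l\mathbf Eu_l^2\le1/5$ for small $\eta$. Consequently,
$$\text{the }H_m\text{ are orthogonal and }\ \mathbf EH_m^2\le5^{-m}/m!.\tag{S.10}$$

*Step 3: Proof of (a).* For $\omega\in\{0,1\}^{M-2}$, let $b_\omega(t)=-\omega_j\operatorname{dist}(t,h\mathbb Z)$ on $[jh,(j+1)h]$, $j=1,\dots,M-2$. Let $b_\omega=0$ elsewhere. We first show that $b_\omega$ is itself the optimal curve.

Let $\gamma\in\mathcal B$ satisfy $-2\le\gamma\le b_\omega$. Then $w=b_\omega-\gamma$ is nonnegative and $2$-Lipschitz. By (S.9), the bound $|b_\omega|\le h$ and the concavity of $u\mapsto u^\beta$,
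$$2\{J_\xi(\gamma)-J_\xi(b_\omega)\}\ge a\beta(2h)^{\beta-1}\int_0^1\min(w,h)\,dt-\int_0^1\theta_\xi'w'\,dt.$$
Consider a block $I=[jh,(j+1)h]$. If $w\ge h$ on $I$, then
$$\Big|\int_I\theta_\xi'w'\,dt\Big|\le4\eta h^{1+\beta}=4\eta h^{\beta-1}\int_I\min(w,h)\,dt.$$
Otherwise, $w\le3h$ on $I$. Since $\theta_\xi'$ vanishes at the endpoints of $I$,
$$\Big|\int_I\theta_\xi'w'\,dt\Big|=\Big|\int_I\theta_\xi''w\,dt\Big|\le3\eta\|\chi''\|_\infty h^{\beta-1}\int_I\min(w,h)\,dt.$$
For small $\eta$, it follows that $J_\xi(\gamma)\ge J_\xi(b_\omega)$. Hence
$$\pi_\xi(b_\omega)=J_\xi(b_\omega)=J_0(b_\omega)-\eta h^{1+\beta}\sum_j\omega_j\xi_j.$$
For sign vectors $\xi$ and $\xi'$, this implies
$$\max_\omega|\pi_\xi(b_\omega)-\pi_{\xi'}(b_\omega)|\ge\eta h^{1+\beta}\,\#\{j:\xi_j\ne\xi_j'\}.$$

Let $\xi$ be uniform on $\{-1,1\}^{M-2}$. Given an estimate $\tilde\pi$, let $\hat\xi$ be a sign vector minimizing $\max_\omega|\tilde\pi(b_\omega)-\pi_{\hat\xi}(b_\omega)|$. By (S.10), the total variation distance between the laws for $\xi_j=1$ and $\xi_j=-1$ is at most $(e^{1/5}-1)^{1/2}<1/2$. Thus $\mathbf P(\hat\xi_j\ne\xi_j)\ge1/4$ for every $j$. The triangle inequality gives
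$$\mathbf E\max_\omega|\tilde\pi(b_\omega)-\pi_\xi(b_\omega)|\ge\eta h^{1+\beta}(M-2)/8,$$
which has the required order.

*Step 4: Proof of (b).* By translation, we may take $z=0$. Since $\tau=0$, we have
$$\pi_\xi(0)=1-G_0(0)+\frac a2-\frac12\int_0^1|\theta_\xi'|\,dt=1-G_0(0)+\frac a2-\eta h^{1+\beta}\sum_j|\xi_j|.\tag{S.11}$$
Indeed, (S.9) gives the inequality "$\ge$". Equality is attained by the following curve. It falls from $0$ to $-h$ on the first block and returns to $0$ on the last. On each intermediate block $j$, it has slope $-\operatorname{sign}\xi_j$ in the first half and the opposite slope in the second half.

We use Lemma 1 of Cai and Low (2011), together with Bernstein's estimate quoted there. It states that there is $c_4>0$ with the following property. For every even $K\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $K$ and
$$\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge c_4/K.$$
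Take $K=2\lceil\log n\rceil$, and draw the $\xi_j$ independently, either all from $\nu_0$ or all from $\nu_1$. Both mixture distributions of the data are products over blocks. By (S.10), their total variation distance is at most
$$M\Big(\sum_{m>K}5^{-m}/m!\Big)^{1/2}\le M5^{-K/2}\to0.$$

By (S.11), the two prior means of $\pi_\xi(0)$ differ by some $d_n\ge c_4\eta h^{1+\beta}(M-2)/K$. The prior standard deviations are at most $\eta h^{\beta+1/2}=o(d_n)$. Comparing $\tilde\pi$ with the midpoint of the two means defines a test, whose two error probabilities must sum to at least $1-o(1)$. By Chebyshev's inequality, under one of the priors,
$$\mathbf P\big(|\tilde\pi-\pi_\xi(0)|\ge d_n/4\big)\ge\tfrac12-o(1).$$
Since $d_n$ is at least a constant multiple of $n^{-\beta/(2\beta+3)}/\log n$, this proves (b). ∎

To verify Remark 4, keep $\tau=0$, take all $\xi_j=1$, and replace the amplitude $\eta h^{1+\beta}$ by $\eta h$. For small $\eta$, (A1) and the first equality in (S.11) still hold. As $h\to0$, $G_\xi$ converges uniformly to $G_0$, while the two values of $\pi(0)$ differ by $\eta(1-2h)$.
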